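# Adaptive Optimal Control of Linear Quasi-Periodic Systems with Unknown Frequencies: A Value Iteration Approach with Nearly Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the minimax regret in linear quadratic control of continuous-time systems with unknown periodic or quasi-periodic coefficients. The state is fully observed, the noise is Brownian, and the cost has identity weights. The state and input matrices are Hölder functions, of orders $\alpha$ and $\beta$, of $d$ phases rotating at unknown frequencies. Under known a priori bounds, which include uniform stabilizability, the minimax regret over a horizon $T$ has order $T^\gamma$ with $\gamma=\max\{\frac{d-1}{2\alpha+d-1},\frac{2\beta+d}{4\beta+d}\}$. The second term is absent if the input matrix is known. A value iteration based controller attains these rates along one trajectory and keeps the state logarithmically bounded. It needs no initial stabilizing gain, no resets, and no exact knowledge of $\alpha$, $\beta$, $d$ or $T$. In particular, a periodic plant with known input matrix admits polylogarithmic regret, even if its period is unknown and its state matrix is merely Hölder continuous. The controller uses exhaustive search and is not computationally efficient.

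## I. Introduction

Reinforcement learning and adaptive dynamic programming seek optimal controllers for plants with unknown dynamics [2], [3]. For time-invariant linear plants with quadratic cost, the price of learning is well understood. The regret, meaning the excess cost over a controller that knows the plant, grows like $\sqrt T$ in the worst case [4], [5]. It is polylogarithmic if the input matrix is known [6]. A recent classification over fixed parameter sets is given in [7].

Much less is known when the coefficients keep changing, because the optimal gain then depends on their future values. Pang and Jiang [1] pose as an open problem the infinite-horizon adaptive optimal control of uncertain time-varying systems with a stability guarantee. They treat periodic systems by value iteration (VI) in a Fourier basis; see also [8]. In [1] the period is known, the data are noise-free, the state is kept bounded by resets, and the number of harmonics is tuned heuristically. The conclusion is convergence without a rate. The discrete-time results [9], [10] bound the regret by the variation of the coefficients, given open-loop stability or stabilizing gains. On a nonconstant periodic plant those bounds are linear in $T$.

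This paper solves the problem for quasi-periodic systems with Hölder coefficients, and shows that the price of learning is governed by two exponents,
$$\gamma_A=\frac{d-1}{2\alpha+d-1},\qquad \gamma_B=\frac{2\beta+d}{4\beta+d}.\tag{1}$$
Under the assumptions of Section II, the controller of Section III has regret $T^{\max\{\gamma_A,\gamma_B\}}$, or $T^{\gamma_A}$ when the input matrix is known, up to logarithmic factors. Section IV proves matching lower bounds, and Section V concludes. Three features of the result deserve mention.

1. *One frequency of the state matrix is free.* Mean-square estimation of a function of $d$ phases corresponds to the exponent $d/(2\alpha+d)$. Optimal control pays for only $d-1$ phases.
2. *Unknown frequencies do not change the exponent.* No nonresonance condition is needed, although the plant may be unstable and no stabilizing gain is given.
3. *Unknown smoothness does not change the exponent.* In nonparametric bandit problems, such adaptation is impossible without further assumptions [11], [12].

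The construction borrows several ideas. Backward integration of a Riccati equation in algorithmic time comes from [1], [3]. The stabilizing rule combines switching control [13] with the halving algorithm [14]. The forecasts use exponential weights [15], interleaved to handle delay [16]. The exploration level is set by chi-square tests of the kind studied in [17], and the lower bounds use Assouad's method [18]. For $\beta=1$, the exponent $\gamma_B$ also occurs in pricing with covariates [19].

**Notations.** $|\cdot|$ is the Euclidean or Hilbert norm and $\|\cdot\|$ is the Frobenius norm. $[X]_r$ is the projection of $X$ onto the centered ball of radius $r$. $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. With $k=\lceil s\rceil-1$, the bound $\|\mathsf f\|_{C^s}\le\Lambda$ means that $\Lambda$ bounds all derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. The degree of a trigonometric polynomial is taken in each variable. Positive constants $c,C$ may change from line to line and depend only on $n,m,\Lambda,\alpha,\beta,d$.

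## II. Problem Formulation and Preliminaries

Consider
$$dx=(A(t)x+B(t)u)\,dt+dw,\qquad x(0)=0,\tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a standard Brownian motion. A number $\Lambda\ge n+1$ is known.

**Assumption 1.** There are an integer $1\le d\le\Lambda$, exponents $\alpha\in[1/\Lambda,\infty)$ and $\beta\in[1/\Lambda,\infty]$, a vector $\omega\in[1/\Lambda,\Lambda]\times[-\Lambda,\Lambda]^{d-1}$, and functions $\mathsf A,\mathsf B$ on $\mathbb T^d$ such that
$$A(t)=\mathsf A(\omega t),\quad B(t)=\mathsf B(\omega t),\quad \|\mathsf A\|_{C^\alpha}\le\Lambda,\quad\|\mathsf B\|_{C^\beta}\le\Lambda .$$
By convention, $\beta=\infty$ means that $\mathsf B$ is constant, and then $\gamma_B=1/2$.

**Assumption 2.** The Riccati equation
$$-\dot P=A^TP+PA-PBB^TP+I\tag{3}$$
has a solution $P^*$ on $\mathbb R$ with $0\le P^*(t)\le\Lambda I$.

The case $d=1$ is that of periodic systems with unknown period. Assumption 2 is a quantitative form of stabilizability. The optimal gain is $K^*=B^TP^*$, and $\|K^*\|\le\Lambda^2$.

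A controller is a nonanticipative function of the observed state and an independent random seed. We require that (2) have a solution, unique in law, with $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$. The regret is
$$\mathcal R(T)=\mathbb E\Big[\int_0^T(|x|^2+|u|^2)\,dt+x(T)^TP^*(T)x(T)\Big]-\int_0^T\operatorname{tr}P^*\,dt .$$

**Lemma 1.** Under Assumptions 1 and 2, the transition matrix of $A-BK^*$ satisfies $\|\Phi^*(t,\tau)\|\le Ce^{-c(t-\tau)}$ for $t\ge\tau$, with constants depending only on $n,m,\Lambda$. Moreover,
$$\mathcal R(T)=\mathbb E\int_0^T|u+K^*x|^2dt.\tag{4}$$

*Proof.* Along $\dot x=(A-BK^*)x$, the function $v=x^TP^*x$ satisfies $\dot v\le-|x|^2\le-v/\Lambda$. The closed-loop matrix is bounded, so $v(t)\ge\int_t^{t+1}|x|^2\ge c|x(t)|^2$. This gives the decay. Itô's formula for $x^TP^*x$ along (2) gives (4). ∎

**Fact 1** (Jackson's theorem [20]). If $\|\mathsf f\|_{C^s}\le\Lambda$ on a torus and $N\ge1$, some trigonometric polynomial of degree $N$ is within $CN^{-s}$ of $\mathsf f$ uniformly.

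The next lemma is a form of the exponential weights bound [15].

**Lemma 2.** Let $(\mathcal H_k)$ be a filtration and $\mathcal I$ a finite set. Let $\mu_k$ and $p_{k,i}$, $i\in\mathcal I$, be $\mathcal H_{k-1}$-measurable elements of a Hilbert space, of norm at most $\sqrt V$. Define the score
$$S_k(p)=\langle p,\mu_k\rangle-\tfrac12|p|^2+\nu_k(p).$$
Assume that $\nu_k$ is linear and $\mathcal H_k$-measurable, and that $\mathbb E[e^{\nu_k(p)}\mid\mathcal H_{k-1}]\le e^{V|p|^2/2}$ for $\mathcal H_{k-1}$-measurable $p$. Let $\hat p_k$ be the average of the $p_{k,i}$ with weights proportional to $\exp\big(\sum_{j<k}S_j(p_{j,i})/(10V)\big)$. Then there is a random variable $\Xi\ge0$ with $\mathbb P(\Xi>r)\le2e^{-r}$ such that, for all $i$ and $k$,
$$\sum_{j\le k}|\hat p_j-\mu_j|^2\le2\sum_{j\le k}|p_{j,i}-\mu_j|^2+50V(\log|\mathcal I|+\Xi).$$

*Proof.* See the Appendix.

By Hoeffding's lemma, the noise condition holds for $S_k(p)=\langle p,y_k\rangle-|p|^2/2$ whenever $|y_k|\le\sqrt V$, with $\mu_k=\mathbb E[y_k\mid\mathcal H_{k-1}]$.

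## III. Value Iteration Based Adaptive Control of Linear Quasi-Periodic Systems

The controller has four parts. A supervisor keeps the state small, and reduces the regret to the error of a learned gain (Lemmas 3 and 4). VI computes this gain from forecasts of $B$ and of a *moving average* of $A$ (Lemma 5). The forecast of $B$ uses a dither whose level is set by a test (Lemma 6). The moving average of $A$ is forecast separately at each value of the first phase, which removes one dimension from the problem (Lemma 7). Assumptions 1 and 2 are in force throughout.

All inputs have the form
$$u=-K(t)x+\sigma(t)\zeta(t),\qquad\|K\|\le\Lambda^2,\quad0\le\sigma\le1.\tag{5}$$
On each interval $[k,k+1)$, the function $K$ and the constant $\sigma$ are fixed at the integer time $k$. The dither $\zeta$ takes independent uniform values in $\{\pm1\}^m$ on consecutive intervals of length $\Delta$, where $1/\Delta$ is an integer. Let $\mathcal F_t$ be generated by $w$ up to $t$ and by $\zeta$ before $t$.

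For $I=[t_0,t_1]$, put $\rho_I=1+\sup_{t,\tau\in I}|w(t)-w(\tau)|$. Let $\Phi_K$ be the transition matrix of $A-BK$. Variation of constants and integration by parts give
$$|x(t)-\Phi_K(t,t_0)x(t_0)|\le C_{|I|}\,\rho_I,\qquad t\in I.\tag{6}$$

**Lemma 3.** There are an integer $J\ge10$ and a causal rule for choosing $K$ in (5), both depending only on $n,m,\Lambda$, such that on every interval $I=[kJ,(k+1)J]$ where the rule is used,
$$|x((k+1)J)|\le\tfrac12|x(kJ)|+C\rho_I .$$
In addition, $\|\Phi^*(t+J,t)\|\le1/8$ for all $t$.

*Proof.* See the Appendix.

Call these intervals *blocks*. Use $u=0$ on the first block, and divide the remaining time into *epochs* $[T,2T)$, $T=J,2J,4J,\dots$. In each epoch put
$$\ell=\log T,\qquad L=\lceil\ell^3\rceil,\qquad H=2L.$$
The supervisor uses a learned gain $\hat K$ on each block that starts with $|x|\le\ell$. It uses the rule of Lemma 3 on all other blocks. Dithering and learning continue on both kinds of blocks. Let $\bar\rho$ be the largest $\rho_I$ over the blocks in $[0,2T]$.

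**Lemma 4.** For any $\hat K$ and $\sigma$ allowed in (5),
$$\sup_{t\le2T}|x(t)|\le C(\ell+\bar\rho),\tag{7}$$
$$\mathbb E\int_T^{2T}|u+K^*x|^2\le C\ell^2\Big(1+\mathbb E\int_T^{2T}\|\hat K-K^*\|^2\Big)+2m\,\mathbb E\int_T^{2T}\sigma^2.\tag{8}$$
The constants depend only on $n,m,\Lambda$.

*Proof.* A block using $\hat K$ ends with $|x|\le C(\ell+\bar\rho)$, by (6). With Lemma 3, this gives (7).

Let $\mathcal G=\{\bar\rho\le c_0\ell\}$, with $c_0$ small. Gaussian tails give $\mathbb P(\mathcal G^c)\le CTe^{-c\ell^2}$ and $\mathbb E\bar\rho^p\le C_p\ell^p$. Hence any quantity bounded by a polynomial in $T$ and $\bar\rho$ has expectation $O(T^{-2})$ on $\mathcal G^c$. We call such contributions *negligible*.

On $\mathcal G$ we have $|x|\le C\ell$. Each block of the epoch that uses Lemma 3 then multiplies $|x|$ by at most $3/4$, so a run of such blocks has bounded length. A block that uses $\hat K$ with $\int\|\hat K-K^*\|^2\le c$ has transition norm at most $1/2$, and so ends with $|x|\le\ell$. Thus every run, except possibly the first, follows a block whose gain error exceeds $c$. The time spent under Lemma 3 is therefore at most $C(1+\int\|\hat K-K^*\|^2)$. Now use $|u+K^*x|^2\le2\|K-K^*\|^2|x|^2+2m\sigma^2$. ∎

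It remains to construct $\hat K$ within one epoch. Shift time so that the epoch is $[0,T]$, which preserves the assumptions. The estimates below are for large $T$. We write $X\lesssim Y$ for $X\le C\ell^qY$ with an absolute constant $q$.

Define the moving average
$$a(t)=L\int_0^\infty e^{-L\tau}A(t+\tau)\,d\tau,\qquad\text{so that}\qquad A=a-\dot a/L.\tag{9}$$
Then $a(t)=\mathsf a(\omega t)$ with $\|\mathsf a\|_{C^\alpha}\le\Lambda$, and $a$ is $2\Lambda L$-Lipschitz.

Suppose that forecasts $\hat a$ and $\hat B$ are available $L$ time units ahead, that both are bounded by $\Lambda$, and that $\hat a$ is $4\Lambda L$-Lipschitz. Put $\hat A=\hat a-\dot{\hat a}/L$. At each integer $k\le T-L$, solve backward in the algorithmic time $s\in[k,k+L]$
$$-\frac{d\hat P}{ds}=\hat A^T\hat P+\hat P\hat A-\hat P\hat B\hat B^T\hat P+I,\qquad\hat P(k+L)=I.\tag{10}$$
Set $\hat K=[\hat B^T\hat P]_{\Lambda^2}$ on $[k,k+1)$. On the rest of the epoch set $\hat K=0$.

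**Lemma 5.** For any such forecasts,
$$\int_0^T\|\hat K-K^*\|^2\le CL\Big(1+\int_0^T\big(\|\hat a-a\|^2+\|\hat B-B\|^2\big)\Big).$$

*Proof.* See the Appendix.

Note that $\hat A$ need not be close to $A$.

To build the forecasts, let $\Gamma=T^{-2\Lambda-1}\mathbb Z$. A *candidate* is a triple $\mathfrak m=(d',\tilde\omega,N)$ with $1\le d'\le\Lambda$, $0\le N\le T$, and $\tilde\omega\in\Gamma^{d'}$ in the range allowed by Assumption 1. There are at most $T^C$ candidates. Let $\mathcal U_{\mathfrak m}$ be the space of functions $t\mapsto f(\tilde\omega t)$, where $f$ is a scalar trigonometric polynomial of degree $N$. A *grid polynomial* is a matrix trigonometric polynomial whose real coefficients lie in $\Gamma\cap[-T,T]$.

Suppose $\|\mathsf f\|_{C^s}\le\Lambda$ with $s\ge1/\Lambda$, and let $\tilde\omega$ be the allowed grid point nearest to $\omega$. By Hölder continuity and Fact 1, for $1\le N\le T$ there is a grid polynomial $f$ of degree $N$ with
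$$\sup_{0\le t\le T}\|\mathsf f(\omega t)-\mathsf f(\tilde\omega t)\|\le\frac CT,\qquad\sup\|\mathsf f-f\|\le CN^{-s}+\frac CT.\tag{11}$$
The term $N^{-s}$ is absent if $\mathsf f$ is constant.

*Forecasting the input matrix.* The observable process $dY=\sigma^{-1}dx\,\zeta^T$ satisfies
$$dY=B\,dt+\sigma^{-1}dW+r\,dt,\tag{12}$$
where $dW=dw\,\zeta^T$ and $r=\sigma^{-1}(A-BK)x\zeta^T+B(\zeta\zeta^T-I)$.

The epoch is divided into *stages* on which $\sigma$ is constant. The first has $\sigma^2=T^{-1/2}$. Let $\mathcal B_\sigma$ consist of the functions $t\mapsto f(\tilde\omega t)$, where $(d',\tilde\omega,N)$ is a candidate with $(2N+1)^{d'}\le\sigma^4T$ and $f$ is an $n\times m$ grid polynomial of degree $N$. Then
$$\log|\mathcal B_\sigma|\le C\ell\sigma^4T.\tag{13}$$

In a stage starting at $t_0$, apply Lemma 2 to the unit intervals $[k,k+1)$, $k\ge t_0$, separately for each residue of $k$ modulo $H$. The experts are the functions $[f(\cdot)]_\Lambda$, $f\in\mathcal B_\sigma$. The score is $\int\langle p,dY\rangle-\frac12\int\|p\|^2dt$, and $V=(m+\Lambda^2)/\sigma^2$. The forecast $\hat B$ on $[k,k+1)$ is the weighted average issued at time $k-H+1$ by the stage then in force. It is zero if that time is negative.

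At each integer $k>t_0$ the stage is tested. For a sum $\mathcal U=\mathcal U_{\mathfrak m}+\mathcal U_{\mathfrak m'}$, let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $\mathcal U$ in $L^2[t_0,k]$, and put
$$Q(f,\mathcal U)=\sum_{i=1}^D\Big\|\int_{t_0}^k\phi_i\,(dY-f\,dt)\Big\|^2-\frac{nmD}{\sigma^2}.$$
The test is passed if some $f\in\mathcal B_\sigma$ satisfies
$$Q(f,\mathcal U)\le\ell^2\big(\sigma^2T+\sigma^{-2}\sqrt D\big)\quad\text{for all pairs }\mathfrak m,\mathfrak m'.\tag{14}$$
If the test fails and $\sigma^2\le1/2$, a new stage starts with $\sigma^2$ doubled.

**Lemma 6.** If $\Delta$ is small enough in terms of $T,n,m,\Lambda$, then
$$\mathbb E\int_0^T\big(\|\hat B-B\|^2+\sigma^2\big)\lesssim T^{\gamma_B}.$$

*Proof.* See the Appendix.

*Forecasting the moving average.* For $0\le t\le T-1$, form
$$y^\circ(t)=\hat a(t)x(t)+L\int_t^{t+1}e^{-L(\tau-t)}\big(dx-(\hat Ax+\hat Bu)\,d\tau\big).\tag{15}$$
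Put $y=[y^\circ]_{\ell^5}$ and $z=[x]_{\ell^2}$. A matrix forecast $f$ at time $t$ is scored through $p=fz(t)$, by $\langle p,y(t)\rangle-|p|^2/2$. Lemma 2 is applied twice with $V=\ell^{10}$, and its weights are used to average the matrices.

First fix a candidate $\mathfrak m=(d',\tilde\omega,N)$. Let $S$ be the least integer multiple of $1/\tilde\omega_1$ that is at least $H$. For each $\tau\in[0,S)$, run Lemma 2 at the times $\tau,\tau+S,\tau+2S,\dots$. The experts are $[f(\tilde\omega_2t,\dots,\tilde\omega_{d'}t)]_\Lambda$, where $f$ is an $n\times n$ grid polynomial of degree $N$ in $d'-1$ variables. This defines a forecast $a_{\mathfrak m}(t)$.

Next, for each $\tau\in[0,H)$, run Lemma 2 at the times $\tau,\tau+H,\dots$ with the $a_{\mathfrak m}$ as experts. Call the result $\tilde a(t)$, and set $\tilde a=0$ outside $[0,T-1]$.

Finally, let $\hat a_k$ be the projection of $\tilde a$, in $L^2[k-1,k+1]$, onto the closed convex set of $2\Lambda L$-Lipschitz functions bounded by $\Lambda$. Put
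$$\hat a(t)=\sum_k\max\{0,1-|t-k|\}\,\hat a_k(t).\tag{16}$$
This function is bounded by $\Lambda$ and is $4\Lambda L$-Lipschitz. Since $\tilde a(t)$ uses data up to $t-H+1$, the restriction of $\hat a$ to $[k,k+1]$ uses data up to $k-H+3$. Hence (10) and (15) are causal.

**Lemma 7.** $\displaystyle\mathbb E\int_0^T\|\hat a-a\|^2\lesssim T^{\gamma_A}+\mathbb E\int_0^T\|\hat B-B\|^2$.

*Proof.* See the Appendix.

The parts are assembled as follows.

> **Algorithm 1: VI-based adaptive control with unknown frequencies**
>
> In each epoch:
> 1. If $T<10L$, set $\hat K=0$ and $\sigma=0$, and use only step 5.
> 2. Forecast $B$ from (12) and adjust $\sigma$ by (14). If $B(\cdot)$ is known, set $\hat B=B$ and $\sigma=0$ instead.
> 3. Forecast $a$ by (15) and (16).
> 4. At each integer time, compute $\hat K$ from (10).
> 5. Apply (5). Use $K=\hat K$ on blocks starting with $|x|\le\ell$, and Lemma 3 on the others.

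We can now state the main result.

**Theorem 1.** Algorithm 1 depends only on $n,m,\Lambda$, and on $B(\cdot)$ if it is known. There is an absolute constant $q$ such that, under Assumptions 1 and 2, for all $T\ge2$,
$$\mathcal R(T)\le C(\log T)^q\times\begin{cases}T^{\max\{\gamma_A,\gamma_B\}}&\text{if }B(\cdot)\text{ is unknown},\\T^{\gamma_A}&\text{if }B(\cdot)\text{ is known}.\end{cases}$$
Moreover, $\mathbb E\sup_{t\le T}|x(t)|^p\le C_p(\log T)^p$ for every $p\ge1$, and $|x(t)|=O(\log t)$ almost surely.

*Proof.* In each large epoch, insert Lemmas 5, 6 and 7 into (8). The finitely many other epochs contribute a constant, by (7). Summing over epochs and using (4) gives the regret bound. The state bounds follow from (7), the Gaussian tails of $\bar\rho$, and the Borel–Cantelli lemma. ∎

**Remark 1.** The initial dither is generally too weak to estimate $N^d$ Fourier coefficients of $B$ accurately enough. It can nevertheless detect that they matter, because the threshold in (14) grows only like the square root of the dimension. At $N=T^{1/(4\beta+d)}$, the misfit that can escape detection has order $N^{d/2}\sqrt T=T^{\gamma_B}$. This is why $\beta$ need not be known.

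## IV. Lower Bounds and an Example

Neither exponent in Theorem 1 can be improved.

**Theorem 2.** Fix $d,\alpha,\beta$ as in Assumption 1. For every $T\ge2$ and every controller, some plant satisfying Assumptions 1 and 2 with these parameters has
$$\mathcal R(T)\ge cT^{\max\{\gamma_A,\gamma_B\}}.$$
This holds even if the controller is told $T,d,\alpha,\beta$ and $\omega$. If it is also told $B(\cdot)$, some such plant has $\mathcal R(T)\ge cT^{\gamma_A}$.

*Proof.* See the Appendix.

As an example, add Brownian noise to the triple inverted pendulum of [1, Section IV]. Its input matrix is constant with an invertible lower block, and the load enters only the lower block row of $A$. A bounded feedback can cancel the load and stabilize the plant. The finite-horizon optimal costs are therefore uniformly bounded, and their monotone limit verifies Assumption 2 for a suitable $\Lambda$. Theorem 1 gives the following upper bounds, up to logarithmic factors.

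| Unknown load | $B$ known | $B$ unknown |
|---|---|---|
| Hölder, with unknown period | $1$ | $T^{1/2}$ |
| Lipschitz in two phases, with unknown frequencies | $T^{1/3}$ | $T^{1/2}$ |
| Lipschitz in four phases, with unknown frequencies | $T^{3/5}$ | $T^{3/5}$ |

## V. Conclusion

For uniformly stabilizable quasi-periodic systems with Hölder coefficients, the minimax regret is determined by the exponents (1), up to logarithmic factors. A VI-based controller attains it with a stability guarantee, given only the dimensions and the bound $\Lambda$. The result concerns the information needed for control. The controller searches very large finite sets and uses a rapidly switching dither, and the logarithmic factors have not been optimized. Efficient implementation and output feedback are not addressed.

## Appendix

### A. Proof of Lemma 2

Put $\eta=1/(10V)$. In a given round, let $\pi_i$ be the weights, let $\delta_i=p_i-\hat p$, and let $r_i=S(p_i)-S(\hat p)$. Then
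$$r_i=\langle\delta_i,\mu-\hat p\rangle-\tfrac12|\delta_i|^2+\nu(\delta_i)=\tfrac12|\hat p-\mu|^2-\tfrac12|p_i-\mu|^2+\nu(\delta_i).$$
The numbers $\xi_i=\eta\langle\delta_i,\mu-\hat p\rangle$ satisfy $|\xi_i|\le2/5$, $\xi_i^2\le\frac25\eta|\delta_i|^2$, and $\sum_i\pi_i\xi_i=0$. The conditional mean of $e^{\eta r_i}$ is thus at most $e^{\xi_i-\xi_i^2}\le1+\xi_i$. It follows that
$$Z_k=\frac1{|\mathcal I|}\sum_i\exp\Big(\eta\sum_{j\le k}r_{j,i}\Big)$$
is a supermartingale starting at one. By the noise condition, so is
$$Z_k'=\frac1{|\mathcal I|}\sum_i\exp\Big(-\eta\sum_{j\le k}\big(\nu_j(\delta_{j,i})+\tfrac1{20}|\delta_{j,i}|^2\big)\Big).$$
Let $\Xi=\log\sup_k\max\{Z_k,Z'_k\}$. The maximal inequality gives its tail bound. Keeping the $i$th term of each sum, taking logarithms and adding, we get
$$\sum_{j\le k}\Big(\tfrac12|\hat p_j-\mu_j|^2-\tfrac12|p_{j,i}-\mu_j|^2-\tfrac1{20}|\delta_{j,i}|^2\Big)\le20V(\log|\mathcal I|+\Xi).$$
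The inequality $|\delta_i|^2\le2|\hat p-\mu|^2+2|p_i-\mu|^2$ completes the proof. ∎

### B. Proof of Lemma 3

Choose an integer $\tau_0$ with $\|\Phi^*(t+\tau_0,t)\|\le1/8$ for all admissible plants and all $t$. A *segment* is the restriction of an admissible pair $(A,B)$ to an interval of length $\tau_0$, translated to $[0,\tau_0]$. By Gronwall's inequality there is $\epsilon>0$ such that the optimal gain accompanying one segment gives transition norm at most $1/4$ on every segment within uniform distance $2\epsilon$.

All admissible $\mathsf A,\mathsf B$ are uniformly Hölder of order $1/\Lambda$. By the Arzelà–Ascoli theorem, the segments have a finite $\epsilon$-net. Its accompanying gains form an alphabet of $M$ letters.

Strings of $h$ consecutive segments have an $\epsilon$-net of size at most $Ch^\Lambda$. To see this, discretize $\mathsf A$, $\mathsf B$ and the initial phase to a fixed accuracy, and discretize $\omega$ to accuracy $c/h$. Replace each segment of each string in this net by its nearest letter. We obtain at most $Ch^\Lambda$ words. For the true plant, one of these words gives transition norm at most $1/4$ on all $h$ segments.

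Take $J=h\tau_0$, and start each block with the full list of words. Let $x_j$ be the state at the start of the $j$th segment, and put $v_j=\max\{|x_j|,2^{-h}|x_0|\}$. Play the most common $j$th letter among the surviving words, or any letter if none survives. If $|x_{j+1}|>v_j/2$, declare a failure and delete all words with that $j$th letter.

Suppose first that $C_{\tau_0}\rho_I\le2^{-h}|x_0|/4$. By (6), the good word is never deleted. Each failure deletes at least a fraction $1/M$ of the survivors, so there are at most $F=M\log(Ch^\Lambda)$ failures. A failure gives $v_{j+1}\le C_1v_j$, with $C_1\ge1$ independent of $h$. Any other step gives $v_{j+1}\le\max\{v_j/2,2^{-h}|x_0|\}$. By induction,
$$|x_h|\le(2C_1)^F2^{-h}|x_0|.$$
Since $(2C_1)^F$ is polynomial in $h$, we can fix $h\ge10$ so that the right side is at most $|x_0|/2$.

In the remaining case $|x_0|\le C\rho_I$, and (6) gives $|x_h|\le C\rho_I$. ∎

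### C. Proof of Lemma 5

Put $g=a-\hat a$, $t_1=k+L$, and $\eta_k^2=\int_k^{t_1}(\|g\|^2+\|\hat B-B\|^2)$. It suffices to prove
$$\int_k^{k+1}\|\hat K-K^*\|^2\le C\eta_k^2+Ce^{-cL}\tag{17}$$
and sum over $k$. Both gains are bounded, so we may assume that $\eta_k$ is below a small constant.

Let $P^\circ$ solve (3) with $P^\circ(t_1)=I$. It is a finite-horizon optimal cost, and comparison with the feedback $K^*$ gives $0\le P^\circ\le CI$. The argument of Lemma 1, with the terminal cost included, shows that $F=A-BB^TP^\circ$ has a uniformly exponentially decaying transition matrix on $[k,t_1]$. Since
$$-\tfrac{d}{dt}(P^\circ-P^*)=F^T(P^\circ-P^*)+(P^\circ-P^*)(A-BK^*),$$
we have $\|P^\circ-P^*\|\le Ce^{-cL}$ on $[k,k+1]$.

The difference $X=\hat P-P^\circ$ satisfies
$$-\dot X=F^TX+XF-XBB^TX+(\hat A-A)^T\hat P+\hat P(\hat A-A)-\hat P(\hat B\hat B^T-BB^T)\hat P,$$
where $\hat A-A=-g+\dot g/L$. The substitution $Z=X+(g^T\hat P+\hat Pg)/L$ cancels $\dot g$. As long as $\|X\|\le1$, both $\hat P$ and its derivative are bounded, because $\|\hat A\|\le5\Lambda$. Therefore
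$$-\dot Z=F^TZ+ZF+O\big(\|Z\|^2+\|g\|+\|\hat B-B\|\big),\qquad\|Z(t_1)\|\le C/L.$$
As long as $\|Z\|$ is also below a small constant, variation of constants and Gronwall's inequality absorb the quadratic term. Cauchy–Schwarz then gives
$$\|Z(t)\|\le CL^{-1}e^{-c(t_1-t)}+C\eta_k .$$
For small $\eta_k$ and large $L$, this keeps $\|Z\|$ and $\|X\|\le\|Z\|+C/L$ strictly within the assumed bounds. By continuity it holds on all of $[k,t_1]$.

Thus $\|X(t)\|\le C(\eta_k+e^{-cL}+\|g(t)\|)$ on $[k,k+1]$. Projection onto a ball containing $K^*$ does not increase the error, so (17) follows. ∎

### D. Proof of Lemma 6

*Step 1: the term $r$.* For deterministic $\phi\in L^2[0,T]$, we claim that
$$\mathbb E\Big\|\int\phi\,r\,dt\Big\|^2\le CT^2\Delta\int\phi^2dt,\tag{18}$$
with $C$ depending only on $n,m,\Lambda$. In $r$, replace $x(t)$ by its value at the start of the current dither interval. By (7), the mean square of this change in $x$ is at most $C\ell^2\Delta$. Since $\sigma^{-2}\le\sqrt T$, Cauchy–Schwarz bounds its contribution as in (18).

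After the replacement, the integrals over different dither intervals are martingale differences, because $K$ and $\sigma$ are fixed before $\zeta$ is drawn. Their total variance is at most $C\ell^2\sqrt T\Delta\int\phi^2$. This proves (18).

For fixed $T$ there are finitely many possible cumulative scores and statistics $Q$. By (18), we can choose $\Delta$ so that, with probability at least $1-T^{-2}$, deleting $r$ from (12) changes each of them by at most $1/T$. The forecasts then change by at most $C/T$.

*Step 2: concentration.* Fix a possible level $\sigma$ and starting time $t_0$, and consider the statistics and forecasts computed from $B\,dt+\sigma^{-1}dW$ on $[t_0,T]$. By Lévy's characterization, each entry of $W$ is a standard Brownian motion. Also, $\int\langle p,dW\rangle$ has quadratic variation at most $m\int\|p\|^2$, so Lemma 2 applies.

Write $\|\cdot\|_k$ for the norm of $L^2[t_0,k]$, and $\Pi$ for entrywise projection onto $\mathcal U$. Then
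$$Q=\|\Pi(B-f)\|_k^2+\frac2\sigma\int_{t_0}^k\langle\Pi(B-f),dW\rangle+\frac{\chi-nmD}{\sigma^2},$$
where $\chi$ is a sum of $nm$ chi-square variables with $D$ degrees of freedom each. Each of these is within $2\sqrt{Dv}+2v$ of $D$ with probability at least $1-2e^{-v}$ [21]. The middle term is sub-Gaussian.

Take a union bound over $\sigma,t_0,k,\mathcal U,f$ and the $H$ residues, using (13) and Lemma 2, and restore $r$ by Step 1. With probability at least $1-CT^{-2}$, in every actual stage and for all $k,\mathcal U$ and $f\in\mathcal B_\sigma$,
$$\big|Q(f,\mathcal U)-\|\Pi(B-f)\|_k^2\big|\le\tfrac12\|\Pi(B-f)\|_k^2+C\ell\big(\sigma^2T+\sigma^{-2}\sqrt D\big),\tag{19}$$
$$\|\hat B-B\|_k^2\le C\|f-B\|_k^2+CH\ell\sigma^2T.\tag{20}$$
The last term of (20) also covers the first $H$ unit intervals of the stage. The exceptional event contributes $O(1)$ to the lemma, so assume (19) and (20).

*Step 3: the dither stays small.* Let $N=\lceil T^{1/(4\beta+d)}\rceil$. By (11), there is a candidate $\mathfrak m^*=(d,\tilde\omega,N)$ with a grid polynomial that approximates $B$ on $[0,T]$ with squared $L^2$ error at most $CT^{\gamma_B}$.

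Suppose $\sigma^2T\ge C_2T^{\gamma_B}$ with $C_2$ large. Then $\sigma^4T\ge C_2^2T^{d/(4\beta+d)}\ge(2N+1)^d$, so this approximation belongs to $\mathcal B_\sigma$. By (19) it passes (14) at every time. Consequently $\sigma^2T\le CT^{\gamma_B}$ in every stage. Since $\gamma_B<1$, we also have $\sigma^2\le1/2$ for large $T$, so each failed test ends a stage.

*Step 4: a passed test certifies the fit.* Suppose that (14) holds at time $k$ for a function $f$ from the candidate $\mathfrak m$. Take $\mathcal U=\mathcal U_{\mathfrak m}+\mathcal U_{\mathfrak m^*}$. Then $\Pi f=f$ and $D\le\sigma^4T+(2N+1)^d$, so
$$\sigma^{-2}\sqrt D\le C\sqrt T\,N^{d/2}\le CT^{\gamma_B}.$$
By (14), (19) and Step 3,
$$\|B-f\|_k^2=\|\Pi(B-f)\|_k^2+\|B-\Pi B\|_k^2\lesssim T^{\gamma_B}.$$
Apply (20) at the last passed test of each stage. At most one unit interval of the stage remains, and there are at most $C\ell$ stages. The lemma follows. ∎

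### E. Proof of Lemma 7

Put $g=a-\hat a$, $\mathcal E_A=\mathbb E\int_0^T\|g\|^2$, $\mathcal E_B=\mathbb E\int_0^T\|\hat B-B\|^2$, and $\mu(t)=\mathbb E[y(t)\mid\mathcal F_t]$. Integrals without limits are over $[0,T-1]$.

*Step 1: the bias of the observations.* For $\tau\in[t,t+1]$, let $\bar x(\tau)=\mathbb E[x(\tau)\mid\mathcal F_t]$. By (5) and (6), $\bar x$ is absolutely continuous, and $|\bar x|$, $|\dot{\bar x}|$ and $\mathbb E[|u(\tau)|\mid\mathcal F_t]$ are at most $C(1+|x(t)|)$. The forecasts on $[t,t+1]$ are $\mathcal F_t$-measurable. By (9),
$$Le^{-L(\tau-t)}(A-\hat A)(\tau)=-\frac d{d\tau}\big(e^{-L(\tau-t)}g(\tau)\big).$$
Insert (2) in (15), condition on $\mathcal F_t$, and integrate by parts. The boundary term $g(t)x(t)$ combines with $\hat a(t)x(t)$, and we obtain
$$\big|\mathbb E[y^\circ(t)\mid\mathcal F_t]-a(t)x(t)\big|\le C(1+|x(t)|)\Big(e^{-L}+\int_t^{t+1}e^{-L(\tau-t)}\big(\|g\|+L\|\hat B-B\|\big)d\tau\Big).$$
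Integration by parts in (15) also gives $|y^\circ|\le CL(\ell+\bar\rho)$. Hence $y=y^\circ$, $z=x$ and $|x|\le C\ell$ on $\mathcal G$, and the contributions from $\mathcal G^c$ are negligible. Young's convolution inequality yields
$$\mathbb E\int|\mu-az|^2\le C+C\ell^2\big(L^{-2}\mathcal E_A+\mathcal E_B\big).\tag{21}$$

*Step 2: the prediction error.* Take $\mathfrak m=(d,\tilde\omega,N)$ with $\tilde\omega$ nearest to $\omega$. Let $N=\lceil T^{1/(2\alpha+d-1)}\rceil$ if $d\ge2$, and $N=1$ if $d=1$.

Along each progression $\tau+jS$, the phase $\tilde\omega_1t$ is constant modulo one. Apply the first bound in (11) to $\mathsf a$, and the second to the slice $\mathsf a(\tilde\omega_1\tau,\cdot)$ on $\mathbb T^{d-1}$. This slice is a constant when $d=1$. We find an expert whose squared distance from $a(t)$ is at most $CT^{\gamma_A-1}$ along the whole progression. The logarithm of the number of experts is at most $C\ell N^{d-1}\le C\ell T^{\gamma_A}$.

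Take expectations in Lemma 2 and integrate over $\tau\in[0,S)$, where $S\le H+\Lambda$. This gives
$$\mathbb E\int|a_{\mathfrak m}z-\mu|^2\le4\,\mathbb E\int|az-\mu|^2+C\ell^{14}T^{\gamma_A}.$$
The second application of Lemma 2 has at most $T^C$ experts. It doubles this bound and adds at most $C\ell^{14}$. Therefore
$$\mathbb E\int|(\tilde a-a)z|^2\le C\,\mathbb E\int|\mu-az|^2+C\ell^{14}T^{\gamma_A}.\tag{22}$$

*Step 3: excitation by the noise.* The matrix $G=\tilde a(t)-a(t)$ is bounded and $\mathcal F_{t-1}$-measurable. For $\delta\le1$, write $x(t)$ as $x(t-\delta)+w(t)-w(t-\delta)$ plus a drift integral. The drift integral is at most $C\delta\ell$ on $\mathcal G$. Up to negligible terms,
$$\mathbb E|Gz(t)|^2\ge\big(\tfrac12\delta-C\delta^2\ell^2\big)\mathbb E\|G\|^2 .$$
Take $\delta=c/\ell^2$. Since $a$ belongs to each convex set used in (16), those projections do not increase the error. By convexity, $\int_0^T\|g\|^2\le2\int\|\tilde a-a\|^2+C$. Hence
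$$\mathcal E_A\le C+C\ell^2\,\mathbb E\int|(\tilde a-a)z|^2.\tag{23}$$

Combining (21)–(23) gives
$$\mathcal E_A\le C\ell^4L^{-2}\mathcal E_A+C\ell^4\mathcal E_B+C\ell^{16}T^{\gamma_A}.$$
Since $L\ge\ell^3$, the first term is absorbed for large $T$. ∎

### F. Proof of Theorem 2

Let $e_1$ denote a first coordinate vector. Take $A=\operatorname{diag}(a_0(t),-1,\dots,-1)$ and $B=b(t)e_1e_1^T$. Below, $x$ and $u$ denote first coordinates.

*Step 1: two families.* Fix a smooth $\phi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $0\le j<M$, let $\phi_j$ be $\phi(t/h-j)$, extended with period $Mh$. For $\theta\in\{\pm1\}^M$, put $f_\theta=\epsilon\sum_j\theta_j\phi_j$. With $c_1\le1/2$ small, the two families are as follows.

| Family | $a_0$ | $b$ | $N$ | $h$ | $M$ | $\epsilon$ |
|---|---|---|---|---|---|---|
| A | $-1+f_\theta$ | $1$ | $\lceil T^{1/(2\alpha+d-1)}\rceil$ | $1$ | $N^{d-1}$ | $c_1N^{-\alpha}$ |
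| B | $-1$ | $f_\theta$ | $\lceil T^{1/(4\beta+d)}\rceil$ | $1/N$ | $N^d$ | $c_1N^{-\beta}$ |

For $\beta=\infty$, family B instead has $M=h=1$, $\phi_0\equiv1$ and $\epsilon=c_1T^{-1/4}$, so its coefficients are constant. It suffices to show that each family contains a plant with $\mathcal R(T)\ge c\epsilon^2T$. Note that $B(\cdot)$ is the same throughout family A.

*Step 2: the assumptions hold.* Let $\omega=(1,\omega')$ with $\omega'=(N^{-1},\dots,N^{1-d})$. The points $i\omega'$, $0\le i<N^{d-1}$, are $1/N$-separated in the maximum distance on $\mathbb T^{d-1}$. Indeed, if $N^k$ is the largest power of $N$ dividing a nonzero difference $i-i'$, then $(i-i')/N^{k+1}$ is at least $1/N$ from $\mathbb Z$.

Take a smooth $\psi$ supported in $(-1/3,1/3)^{d-1}$ with $\psi(0)=1$. For $\vartheta_1\in[0,1]$, define
$$\mathsf f(\vartheta_1,\vartheta')=\sum_{0\le i<N^{d-1}}f_\theta(i+\vartheta_1)\,\psi\big(N(\vartheta'-(i+\vartheta_1)\omega')\big),$$
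with differences reduced modulo $\mathbb Z^{d-1}$. Since $f_\theta$ vanishes near the integers, $\mathsf f$ is smooth on $\mathbb T^d$. The summands have disjoint supports, so $\mathsf f(\omega t)=f_\theta(t)$, and the derivatives of order $k$ are $O(\epsilon N^k)$. Assumption 1 thus holds for small $c_1$.

The scalar equation $-\dot p=2a_0p-b^2p^2+1$ leaves $[1/4,1]$ invariant in backward time. It therefore has a periodic solution $p_\theta$ in that interval, which verifies Assumption 2. The optimal gain is $K_\theta=bp_\theta$, and the closed-loop coefficient lies in $[-5/2,-1/2]$.

*Step 3: the gains are separated.* Let $\theta^j$ be $\theta$ with its $j$th sign flipped. Let $S_j$ be the set of $t$ with $t/h-j\in[1/4,1/2]$ modulo $M$. We claim that
$$|K_\theta(t)-K_{\theta^j}(t)|\ge c\epsilon,\qquad t\in S_j.\tag{24}$$
In family B, $p_\theta$ depends only on $b^2$ and hence not on $\theta$, which gives (24). In family A, let primes refer to $\theta^j$. Subtracting the two Riccati equations gives
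$$(p-p')(t)=\int_t^\infty e^{\int_t^\tau(a_0+a_0'-p-p')}(a_0-a_0')(p+p')\,d\tau .$$
The integrand has constant sign, and $\phi_j=1$ on $[t,t+1/4]$. This gives (24) again.

*Step 4: the signs cannot be learned.* We may assume that $\mathcal R(T)\le\epsilon^2T$ for every $\theta$. Under $\theta$, write $x=x^*+v$, where $x^*$ is the optimal trajectory driven by the same noise. By (4) and Young's inequality,
$$\mathbb E_\theta\int_0^Tv^2\le4\epsilon^2T,\qquad\mathbb E_\theta\int_0^Tx^2\le CT.$$
In family B we also get $\mathbb E_\theta\int_0^Tu^2\le C\epsilon^2T$, because $|K_\theta|\le\epsilon$.

Let $\mathbb P_\theta$ be the law of the full state path on $[0,T]$ and the seed. By Girsanov's theorem [22], the relative entropy between two such laws is at most half the expected integral of the squared drift difference. Hence $\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})$ is at most $C\epsilon^2T$ in family A, and at most $C\epsilon^4T$ in family B. Both are at most $Cc_1^2M$. By Pinsker's inequality, the total variation distances $\delta_{\theta,j}$ between these laws satisfy
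$$\frac1M\sum_j\delta_{\theta,j}\le Cc_1.\tag{25}$$

For $t\ge1$, $x^*(t)$ is Gaussian with variance bounded below. Choose $r>0$ with $\mathbb P_\theta(|x^*(t)|\ge2r)\ge1/2$. Since $(u+Kx)^2+(u+K'x)^2\ge(K-K')^2x^2/2$, (24) gives, for $t\in S_j\cap[1,T]$,
$$\mathbb E_\theta(u+K_\theta x)^2+\mathbb E_{\theta^j}(u+K_{\theta^j}x)^2\ge c\epsilon^2r^2\Big(\frac12-\frac{\mathbb E_\theta v(t)^2}{r^2}-\delta_{\theta,j}\Big).$$
The sets $S_j\cap[1,T]$ are disjoint, and their total length is at least $cT$. Each has length at most $CT/M$, because $Mh\le CT$. Integrate over them, average over $\theta$, and use (4) and (25). The average regret is at least
$$c\epsilon^2T\,(c-C\epsilon^2-Cc_1),$$
where the constants do not depend on $c_1$. Choosing $c_1$ small completes the proof. ∎
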